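# The Best Rate for Monotone Combinations of Kernel Estimators of the Mode

Claude

*Autonomous unpublished manuscript*

**Summary.** A kernel with cusps or jumps gives a slowly converging estimator of the mode. This paper determines how much of the loss can be recovered by combining the estimates at different bandwidths with a monotone, translation equivariant rule. The kernel is symmetric and compactly supported, with finitely many power singularities. The bandwidths lie between $n^{-\gamma}$ and $1/\log n$, where $1/7<\gamma<1/5$. For a kernel of order $p$ and densities with $p+1$ derivatives, the minimax rate over all such rules is found exactly, including a logarithmic factor. If the kernel is strictly roughest at the origin, no rule improves on Eddy's rate. In general the rate depends separately on the roughness at the origin and the roughness elsewhere.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ with a unique mode $\theta$. For a kernel $K$ and a bandwidth $h$ put

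$$\hat f_h(t)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{t-X_i}{h}\Big),$$

and let $\theta_n(h)$ be the smallest maximizer of $\max\{\hat f_h(t),\hat f_h(t-)\}$.

Parzen (1962) proves asymptotic normality of $\theta_n(h)$ for smooth kernels. Chernoff (1964) finds a slower rate and a non-normal limit for the uniform kernel; Kim and Pollard (1990) give the general theory of such limits. Eddy (1982) joins the two cases. If $\int[K(x+t)-K(x)]^2dx$ behaves like $|t|^{2-\alpha}$ and $K$ has order $p$, his limit theorem leads, at the best bandwidth, to an error of order

$$n^{-p/(2p+3+\alpha(p-1))}.\tag{1.1}$$

For $\alpha=0$ this is the minimax rate for densities with $p+1$ derivatives (see Has'minskii (1979), Romano (1988), Tsybakov (1990), and, for weaker smoothness, Arias-Castro, Qiao and Zheng (2022)). Those lower bounds apply to all estimators, so they cannot show what is lost by using a particular kernel. Nor is the loss obviously permanent. Banerjee, Durot and Sen (2019) and Shi, Lu and Song (2018) accelerate cube root estimators by averaging over disjoint subsamples, although the former show that the maximal risk can deteriorate.

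The question here is how far (1.1) can be improved using the whole curve $h\mapsto\theta_n(h)$. For the kernels and monotone rules specified in Sect. 2, the answer involves a second index $\alpha_0\le\alpha$, the roughness of $K$ at the origin. Apart from an explicit power of $\log n$, the best rate is (1.1) with $\alpha$ replaced by

$$\alpha^*=\frac{2\alpha_0}{2+\alpha-\alpha_0}.\tag{1.2}$$

A singularity of $K$ at $z$ picks up noise from the observations near $\theta-hz$. When $z\ne0$ these observations change with $h$, and their noise can be averaged out. When $z=0$ they do not change. Section 2 turns this into a lower bound, and Sect. 3 constructs estimators which attain it. I know of no earlier lower bound of this kind.

## 2. A Lower Bound for Combined Estimators

The kernel is right-continuous, symmetric apart from its values at jumps, supported in $[-1,1]$, and has integral one. It is twice continuously differentiable outside a finite symmetric set $S$ containing $0$ and $\pm1$. Near each $z\in S$,

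$$K(z+y)=c_z^+y_+^{\beta_z}+c_z^-y_-^{\beta_z}+R_z(y),\qquad0\le\beta_z<\tfrac12.\tag{2.1}$$

Here $y_\pm^0$ are the indicators of the two half-lines, $R_z$ is continuous, and $R_z''(y)=O(|y|^{\epsilon-1})$ for some $\epsilon>0$.

The *index* of $z$ is $1-2\beta_z$ if the power terms in (2.1) have a nonconstant sum, and $0$ otherwise. Let $\alpha_0$ be the index of the origin and $\alpha_1$ the largest index elsewhere. Symmetry gives $\alpha_0<1$. Assume that $\alpha=\max(\alpha_0,\alpha_1)>0$. Then $K$ has bounded variation, $\alpha$ is the exponent in (1.1), and

$$\int[K(x+t)-K(x)]^2dx\le C\min(|t|,1)^{2-\alpha}.\tag{2.2}$$

Fix an integer $p\ge2$ and a constant $A$ which is sufficiently large in terms of $p$. Let $\mathcal F$ consist of the densities $f$, with modes $\theta=\theta(f)$, for which

$$\|f^{(j)}\|_\infty\le A\quad(0\le j\le p+1),\qquad f(\theta)-f(\theta+t)\ge A^{-1}\min(t^2,1).$$

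Fix $1/7<\gamma<1/5$ and let $H_n=[n^{-\gamma},1/\log n]$. An *aggregate* is a statistic $T_n=T(\theta_n(\cdot))$, where $T$ is a real functional on bounded Borel functions on $H_n$ such that, for every real $c$,

$$y\le y'+c\ \text{ on }H_n\quad\Longrightarrow\quad T(y)\le T(y')+c.\tag{2.3}$$

Thus $T$ is monotone and translation equivariant. It may depend on $n$, $K$ and $\mathcal F$. Single estimates, means with nonnegative weights, quantiles, trimmed means and the midrange are examples.

Put $L=\log n$ if $\alpha_1\ge\alpha_0$ and $L=1$ if $\alpha_1<\alpha_0$. With $\tau=\alpha_0/(2+\alpha)$, define

$$a=(n^{1-\tau}L^\tau)^{-1/(2p+3-5\tau)},\qquad r=r_n=a^p.\tag{2.4}$$

The power of $n$ in $r_n$ is that of (1.1) with $\alpha^*$ in place of $\alpha$.

**Theorem 2.1.** *Under these assumptions there is a $c>0$ such that every sequence of aggregates satisfies*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}\Pr\nolimits_f\{|T_n-\theta(f)|\ge c\,r_n\}\ge\tfrac13.$$

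Throughout, $n$ is large and the constants $c,C$ do not depend on $n$, $f$ or $h$. Write $\mathbb P_n$ for the empirical measure, $m_h=E\hat f_h$, and

$$\beta=\frac{1-\alpha_0}2,\qquad\ell=\Big(\frac{L}{na^{3-\alpha}}\Big)^{1/(2+\alpha)}.$$

Then $a\ge n^{-1/7}$ and

$$r=(na^3)^{-1/2}(a/\ell)^{\alpha_0/2}=n^{-1/2}a^{-1-\beta}\ell^{\beta-1/2},\qquad(na^3)^{-1/2}\le r\le\ell.\tag{2.5}$$

When $\alpha_0>0$, the singular part of $K$ at the origin is $c_0|y|^\beta$ with $c_0\ne0$.

One empirical process inequality is needed. Let $\mathcal G$ be a uniformly bounded, pointwise measurable class with polynomial uniform covering numbers. With probability at least $1-1/n$,

$$|\mathbb P_ng-Eg|\le C\Big(\sqrt{\frac{Eg^2\,\log n}n}+\frac{\log n}n\Big)\quad\text{for all }g\in\mathcal G,\tag{2.6}$$

where $C$ depends only on $\mathcal G$. This follows from Talagrand's inequality (Giné and Guillou (2002), Theorem 2.1), applied to the subclasses $Eg^2\le2^j/n$. The translates and dilates of a function of bounded variation have such covering numbers (Nolan and Pollard (1987), Lemma 22). So do linear combinations of a fixed number of them with bounded coefficients.

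**Lemma 2.1.** *Given $C_0$ and $\epsilon>0$, there are $C_1\ge3$ and $c_1>0$ with the following property. For each $f\in\mathcal F$, with probability at least $1-\epsilon$,*

$$|\theta_n(h)-\theta|\le w_h:=\min\big\{C_1\ell\max(1,(a/h)^{1+\beta}),\ n^{-c_1}h\big\}$$

*for all $h\in H_n$ such that $|m_h'(\theta)|\le C_0r$. Moreover $w_h\ge3\ell$. If $\alpha_1\ge\alpha_0$, fixed constants give probability at least $1-1/n$.*

*Proof.* Take $\theta=0$. Since $m_h-f$ and $m_h''-f''$ are uniformly $O(h)$,

$$m_h(0)-m_h(t)\ge c\min(t^2,1)-C_0r\min(|t|,1).$$

By (2.2) and (2.6), $t=|\theta_n(h)|$ satisfies

$$c\min(t^2,1)\le C_0r\min(t,1)+C\sqrt{\frac{\log n}{nh}}\min(t/h,1)^{1-\alpha/2}+C\frac{\log n}{nh}.\tag{2.7}$$

The right side tends to zero, and it follows that

$$t\le C(r+\ell_h),\qquad\ell_h=\big(\log n/(nh^{3-\alpha})\big)^{1/(2+\alpha)}.$$

Since $n^{-\gamma}\le a$ and $\gamma<1/5$, both $\ell_h$ and $\ell$ are at most $n^{-2c_1}h$ on $H_n$ for some $c_1>0$. If $L=\log n$, then $\ell_h=\ell(a/h)^{(3-\alpha)/(2+\alpha)}$. This exponent is at most $1+\beta$, which proves the lemma in that case.

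Now let $\alpha_1<\alpha_0$. The cusp at the origin depends on $h$ only through a factor, and can be separated. Put

$$G_n(t)=\sqrt n\,(\mathbb P_n-E)(|t-X|^\beta-|X|^\beta).$$

Then $E[G_n(t)-G_n(s)]^2\le C|t-s|^{1+2\beta}$, and dyadic chaining gives $E\sup_{|t|\le y}|G_n(t)|\le Cy^{\beta+1/2}$. Summing over $y=2^j\ell$ shows that

$$\Xi=\sup_{|t|\ge\ell}\frac{|G_n(t)|}{|t|\,\ell^{\beta-1/2}}$$

has bounded expectation.

The remaining function $K-c_0|\cdot|^\beta$ satisfies (2.2) for $|t|\le1$ with $\alpha_1$ in place of $\alpha$. Inequality (2.6) applies to its increments, since $|t-x|^\beta-|x|^\beta$ is $|t|^\beta$ times a dilate of one fixed function of bounded variation. Hence, if $t=|\theta_n(h)|\in[\ell,n^{-c_1}h]$, then (2.5) gives

$$ct^2\le C_0rt+C\,\Xi\,r(a/h)^{1+\beta}t+C\sqrt{\frac{\log n}{nh}}\Big(\frac th\Big)^{1-\alpha_1/2}+C\frac{\log n}{nh}.$$

The last two terms are at most $Cn^{-1/2}h^{-1-\beta}t^{\beta+1/2}\le Cr(a/h)^{1+\beta}t$. Markov's inequality for $\Xi$ completes the proof. ∎

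*Proof of Theorem 2.1.* The first step is the two-point construction of Has'minskii (1979). Let $f_0$ be the standard normal density. Let $\varphi$ be smooth, odd, supported in $[-2,2]$, and equal to $x$ on $[-1,1]$. For a small $\epsilon\le1$ put

$$\eta=\epsilon r,\qquad f_1(x)=f_0(x)+\eta a\,\varphi(x/a).$$

Both densities belong to $\mathcal F$, with $\theta(f_0)=0$ and $2\eta\le\theta(f_1)\le3\eta$. For both, $|m_h'(\theta)|\le C_0r$ on all of $H_n$, with $C_0$ independent of $\epsilon$.

If $\alpha_0=0$, then $n\int(f_1-f_0)^2/f_0\le C\epsilon^2$. The two sample laws are close in total variation, and the theorem follows. Assume from now on that $\alpha_0>0$. The samples can then be told apart, and it must be shown that an aggregate fails to do so.

The second step introduces a third density, which need not belong to $\mathcal F$. Put

$$q=\frac12+\frac1{4p},\qquad\psi(x)=\operatorname{Im}(1-ix)^{-q},$$

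$$f_2(x)=f_0(x)\big[1-\epsilon_1\operatorname{sgn}(c_0)(n\ell)^{-1/2}\psi(x/\ell)\big].$$

Since $\psi$ is odd, bounded and square integrable, $f_2$ is a density and $n\int(f_2-f_0)^2/f_0\le C\epsilon_1^2$. Fix $\epsilon_1>0$ so that the sample laws under $f_0$ and $f_2$ are within $1/20$ in total variation.

Apply Lemma 2.1, with failure probability $1/20$, to $f_0$ and $f_1$. The event

$$|\theta_n(h)|\le2w_h\quad\text{for all }h\in H_n\tag{2.8}$$

then fails with probability at most $1/20$ under $f_1$ and at most $1/10$ under $f_2$.

The third step shows that, at every bandwidth, $f_2$ tilts the expected estimate more than $f_1$ does. For $j=1,2$ and $|v|\le3w_h$ let

$$J_j(v)=\frac d{dv}\int K\Big(\frac{v-x}h\Big)(f_j-f_0)(x)\,dx=\int(f_j-f_0)(v-hy)\,dK(y).$$

Write $K=K^0+K^1$, where $K^0(y)=c_0(|y|^\beta-1)1\{|y|\le1\}$. The function $K^1$ has bounded variation and is Lipschitz near zero. Euler's beta integral gives

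$$\int\psi(v-y)\operatorname{sgn}(y)|y|^{\beta-1}dy=-2\sin(\pi\beta/2)\,\mathrm B(\beta,q-\beta)\operatorname{Re}(1-iv)^{\beta-q}.$$

Because $0<q-\beta<1$, the real part is at least $c(1+|v|)^{\beta-q}$.

Consider $\int f_0(v-hy)\psi((v-hy)/\ell)\,dK(y)$. Discard $K^1$, replace $f_0$ by $f_0(0)$, and extend the integral over $[-1,1]$ to the whole line. Since $|\psi(x)|\le|x|^{-q}$ and $v=o(h)$, each change costs $O((\ell/h)^q)$. What remains has order $\ell^qh^{-\beta}(\ell+|v|)^{\beta-q}$, which dominates these errors because $\ell+|v|=o(h)$. Thus

$$J_2(v)\ge c\,n^{-1/2}\ell^{q-1/2}h^{-\beta}(\ell+|v|)^{\beta-q}.\tag{2.9}$$

By (2.5), the right side equals $c\,rh(a/h)^{1+\beta}(1+|v|/\ell)^{\beta-q}$. The definition of $w_h$ therefore gives

$$J_2(v)\ge c\,rh\min\{1,(a/h)^{1+\beta}\}.$$

On the other hand, $J_1(v)=\eta\int K((v-x)/h)\varphi'(x/a)\,dx$, so $|J_1|\le C\eta h$. For $h\ge a$ we have $|v|\le a$. The relations $\int\varphi'=0$ and $|K(y)-K(0)|\le C|y|^\beta$ then give $|J_1|\le C\eta a(a/h)^\beta$. Hence $\epsilon$ can be fixed so small that

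$$J_2(v)-J_1(v)\ge\tfrac12J_2(v),\qquad h\in H_n,\ |v|\le3w_h.\tag{2.10}$$

The fourth step transfers this ordering to the samples. Let $(X_i,X_i')$ be independent maximal couplings of $f_1$ and $f_2$. For $s,t\in[-3w_h,3w_h]$ with $d=t-s\ge\eta$ put

$$g(x)=K\Big(\frac{t-x}h\Big)-K\Big(\frac{s-x}h\Big),\qquad G=g(X')-g(X),$$

$$D=\ell+|s|+|t|,\qquad B=h^{-\beta}D^{\beta-1/2}.$$

Since $D\le h\le1$, we have $B^2\ge1/h$. From (2.9), (2.10) and $\ell\ge a^p$,

$$EG\ge c\,n^{-1/2}Bd\,(\ell/D)^{1/(4p)}\ge c\,a^{1/4}n^{-1/2}Bd.\tag{2.11}$$

Maximality of the coupling gives $EG^2\le2\int g^2|f_1-f_2|$. Also

$$|f_1-f_2|\le C\eta a+Cn^{-1/2}\phi,\qquad\phi(x)=(\ell+|x|)^{-1/2}.$$

Split $g=g^0+g^1$ according to $K=K^0+K^1$. Then $|g^0|\le C(D/h)^\beta$ and $|g^1|\le C$. By Fubini's theorem,

$$\int|g^j|\,\phi\le\int_s^t\!\!\int\phi(v-hy)\,|dK^j|(y)\,dv.$$

The inner integral is at most $Ch^{-1/2}$ for $j=1$ and at most $Ch^{-\beta}(\ell+|v|)^{\beta-1/2}$ for $j=0$. Consequently

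$$\int g^2\phi\le Cd\,(h^{-1/2}+h^{-2\beta}D^{2\beta-1/2})\le CdB^2.$$

Further, $\int g^2\le Cd$ by bounded variation, and $n^{-1/2}\le Cad$ by (2.5). It follows that $EG^2\le CaB^2d^2$. Inequality (2.6), applied to the pairs, yields

$$|\mathbb P_nG-EG|\le C\big(\sqrt{a\log n}+a\log n\big)n^{-1/2}Bd.$$

This is of smaller order than (2.11). So, with probability at least $1-1/n$,

$$\mathbb P_nG\ge c\,a^{1/4}n^{-1/2}\eta>0\quad\text{for all such }h,s,t.\tag{2.12}$$

To finish, mark estimates from the second sample by a prime. Suppose that (2.12) holds and that both samples satisfy (2.8). If $\theta_n(h)>\theta_n'(h)+\eta$, let $t\to\theta_n(h)$ and $s\to\theta_n'(h)$ along maximizing sequences of the respective density estimates. Then $\limsup\mathbb P_nG\le0$, contrary to (2.12). Hence $\theta_n\le\theta_n'+\eta$ on $H_n$, and (2.3) gives $T_n\le T_n'+\eta$.

On this event, $|T_n-\theta(f_1)|<\eta/2$ forces $T_n'>\eta/2$. Passing from $f_2$ to $f_0$ costs another $1/20$, so

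$$\Pr\nolimits_{f_1}\{|T_n-\theta(f_1)|<\eta/2\}\le\Pr\nolimits_{f_0}\{|T_n|>\eta/2\}+\tfrac15+\tfrac1n.$$

One of the two error probabilities is therefore at least $1/3$. ∎

## 3. Estimators Which Attain the Bound

Suppose now that $K$ has order $p$, that is, $\int x^jK(x)\,dx=0$ for $1\le j<p$. Then $\|m_h'-f'\|_\infty\le Ch^p$, so Lemma 2.1 applies to all $h\in[a,2a]$. When $\alpha_1\ge\alpha_0$, take $C_1$ from its last assertion and put

$$\delta=C_1\ell/a,\qquad\lambda=\frac{\alpha_0\log(1/\delta)}{4\delta}.$$

Define

$$T_n=\begin{cases}\theta_n(a),&\alpha_1<\alpha_0,\\[2mm]
\dfrac a{2\lambda}\log\dfrac{\int_1^2\exp\{\lambda\theta_n(ua)/a\}\,du}{\int_1^2\exp\{-\lambda\theta_n(ua)/a\}\,du},&0<\alpha_0\le\alpha_1,\\[4mm]
\int_1^2\theta_n(ua)\,du,&\alpha_0=0.\end{cases}\tag{3.1}$$

Each of these is an aggregate. The second is a smoothed midrange.

**Theorem 3.1.** *If $K$ satisfies the assumptions of Sect. 2 and has order $p$, then the estimator (3.1) satisfies*

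$$\lim_{y\to\infty}\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\Pr\nolimits_f\{|T_n-\theta(f)|>y\,r_n\}=0.$$

*Proof.* The case $\alpha_1<\alpha_0$ is contained in Lemma 2.1, because then $\ell=r$. Assume that $\alpha_1=\alpha$ and take $\theta=0$. Put

$$\vartheta_u=\theta_n(ua)/a,\qquad\sigma=(na^5)^{-1/2},\qquad\rho=r/a,\qquad\kappa=-f''(0)\ge2/A.$$

With probability tending to one, $|\vartheta_u|\le\delta$ for all $u\in[1,2]$. Also $\log(1/\delta)\asymp\log n$ and

$$\sigma\asymp\frac{\delta^{1+\alpha/2}}{\sqrt{\log n}},\qquad\sigma\le\rho\asymp\sigma\delta^{-\alpha_0/2}.\tag{3.2}$$

Write $T_n=aT(\vartheta)$, where $T$ satisfies (2.3). It must be shown that $T(\vartheta)=O_P(\rho)$. All bounds below are uniform over $\mathcal F$.

The first step replaces the density estimate by a stationary Gaussian process. Let $K_u(y)=K(y/u)/u$ and $Q(x)=\sqrt{f(ax)}$. On bounded sets, $Q$ is bounded away from zero and infinity, and $Q',Q''=O(a)$. For a two-sided Brownian motion $W$ define

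$$Y_u(t)=\int k_u(t-x)\,dW(x),\qquad k_u(y)=\begin{cases}K_u(y)Q(-y),&\alpha_0<\alpha,\\K_u(y)Q(0),&\alpha_0=\alpha.\end{cases}$$

Integration by parts defines these integrals pathwise, continuously in $(u,t)$. The claim is that, on a suitable probability space,

$$a^{-2}\hat f_{ua}(at)=\sigma Y_u(t)-\kappa t^2/2+R_u(t),$$

where, with probability tending to one,

$$|R_u(t)-R_u(s)|\le C\rho|t-s|+\rho^2\qquad(1\le u\le2;\ |s|,|t|\le2\delta).\tag{3.3}$$

Komlós, Major and Tusnády (1975) provide a Brownian bridge $\mathbb B$ for which the empirical distribution function satisfies $\|F_n-F-n^{-1/2}\mathbb B\circ F\|_\infty\le C\log n/n$ with probability at least $1-1/n$. Hence, for a standard normal variable $\xi$,

$$a^{-2}\hat f_{ua}(at)=(1-n^{-1/2}\xi)a^{-2}m_{ua}(at)+\sigma\int K_u(t-x)Q(x)\,dW(x)+O(\sigma^2a^2\log n).$$

The derivative of the first term is $-\kappa t+O(\rho+a\delta^2)+o_P(\sigma)$, and $a\delta^2=o(\sigma)$.

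If $\alpha_0<\alpha$, write

$$K_u(t-x)[Q(x)-Q(x-t)]=tK_u(-x)Q'(x)+\Delta_{u,t}(x).$$

The coefficient of $t$ has $L^2$ norm $O(a)$. By (2.2) and (3.2),

$$\|\Delta_{u,t}\|_2\le Ca\delta^{2-\alpha/2}\le Ca\sigma\sqrt{\log n}.$$

Both families are Hölder continuous of order $1/2$ from $(u,t)$ into $L^2$. Dudley's entropy bound shows that the suprema of their Wiener integrals are $O_P(a\sqrt{\log n})$ and $O_P(a\sigma\log n)$. This gives (3.3).

If $\alpha_0=\alpha$, the same argument shows that replacing $Q$ by $Q(0)$ changes the increments by $O_P(\sigma a\delta^{1-\alpha/2}\sqrt{\log n})=o_P(\rho^2)$. Again (3.3) follows.

Let $M_u(z)$ be the smallest maximizer of $\sigma Y_u(t)-\kappa(t-z)^2/2$ over $|t-z|\le\delta$, and let $M_u=M_u(0)$. The processes $Y_u$ are jointly stationary. As for the argmax process of Groeneboom (1989), $(M_u(z))_u$ therefore has the law of $(M_u+z)_u$.

Choose $z=(C+2)\rho/\kappa$, with $C$ from (3.3), and suppose that $d=\vartheta_u-M_u(z)>\rho$. Both points then lie in $[z-\delta,\delta]$. Comparing the two criteria at these points gives

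$$0\le-\kappa zd+C\rho d+\rho^2<0,$$

a contradiction. The same argument applies on the other side, so

$$M_u(-z)-\rho\le\vartheta_u\le M_u(z)+\rho\quad\text{for all }u.$$

By (2.3), it remains to prove

$$T(M)=O_P(\rho).\tag{3.4}$$

For each $u$ the maximizer is almost surely unique (Kim and Pollard (1990), Lemma 2.6). Since $Y_u(-\cdot)$ has the law of $Y_u$, each $M_u$ has a symmetric distribution.

The second step bounds the dependence between bandwidths. Let $e_0$ be a quarter of the smallest gap in $S$, let $U=(-e_0,e_0)$, and let $S_1=S\setminus\{0\}$. Fix $0<d\le\delta$. For a finitely supported signed measure $\mu$ on $[-d,d]$ with total mass zero, put

$$g_{u,\mu}(x)=\int k_u(t-x)\,\mu(dt),\qquad\|\mu\|^2=\int|\hat\mu(\omega)|^2|\omega|^{\alpha-3}d\omega.$$

The variables $\int g_{u,\mu}\,dW$ are the linear combinations of increments of $Y_u$ on $[-d,d]$. Let $\operatorname{cor}(u,v)$ be the supremum, over $\mu$ and $\nu$, of the cosine between $g_{u,\mu}$ and $g_{v,\nu}$ in $L^2(U^c)$. We prove that

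$$\|g_{u,\mu}\|_{L^2(U)}\le Cd^{(\alpha-\alpha_0)/2}\|\mu\|,\qquad\|g_{u,\mu}\|_{L^2(U^c)}\ge c\|\mu\|,\tag{3.5}$$

$$\int_1^2\!\!\int_1^2\operatorname{cor}(u,v)\,du\,dv\le Cd^\alpha.\tag{3.6}$$

For $\phi\in C^2[-2d,2d]$,

$$\Big|\int\phi\,d\mu\Big|\le Cd^{\alpha/2}\big(\|\phi'\|_\infty+d\|\phi''\|_\infty\big)\|\mu\|.\tag{3.7}$$

To see this, scale to $d=1$, multiply $\phi-\phi(0)$ by a cutoff, and use Parseval's identity and the Cauchy–Schwarz inequality. In particular,

$$|\hat\mu(\omega)|\le Cd^{\alpha/2}|\omega|\,\|\mu\|,\qquad|\omega|\le1/d.\tag{3.8}$$

For $z\in S$, let $k^z$ be $k_u$ times a smooth cutoff which equals one within $2e_0$ of $uz$ and vanishes beyond $3e_0$. The transform of a cut-off $y_\pm^b$ is $\Gamma(1+b)(\pm i\omega)^{-1-b}+O(\omega^{-2})$. The other terms of $k^z$ have derivatives of bounded variation, and so have transforms $O(\omega^{-2})$. The two leading terms cancel only when the power terms in (2.1) have a constant sum. Thus, for large $|\omega|$, $|\widehat{k^z}|^2$ has exact order $|\omega|^{\alpha'-3}$ if $z$ has index $\alpha'>0$. It is $O(\omega^{-4})$ if the index is zero.

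On $U$, $k_u$ may be replaced by $k^0$ in the definition of $g_{u,\mu}$. Apply Plancherel's theorem, split at $|\omega|=1/d$, and use (3.8). This gives the first part of (3.5).

For the second part, take $z\in S_1$ of index $\alpha$, and define $\tilde g$ by putting $k^z$ in place of $k_u$. Plancherel's theorem and (3.8) give $\|\tilde g\|_2^2\ge c(1-Cd^\alpha)\|\mu\|^2$. Within $e_0$ of $-uz$ we have $\tilde g=g_{u,\mu}$. On the rest of its bounded support, $\tilde g=O(d^{\alpha/2}\|\mu\|)$ by (3.7). This proves (3.5).

By (2.1) there is a $\zeta\in(0,1)$ with $|K^{(j)}(y)|\le C\operatorname{dist}(y,S)^{1-j-\zeta}$ for $j=1,2$. Write $D_u(x)=\operatorname{dist}(x,uS_1)$. For $x\notin U$ with $D_u(x)\ge4d$, (3.7) gives

$$|g_{u,\mu}(x)|\le Cd^{\alpha/2}D_u(x)^{-\zeta}\|\mu\|.$$

Normalize $g_{u,\mu}$ and $g_{v,\nu}$ in $L^2(U^c)$, and suppose that $D=\operatorname{dist}(uS_1,vS_1)\ge16d$. By the Cauchy–Schwarz inequality, points within $4d$ of $uS_1\cup vS_1$ contribute at most $Cd^{(1+\alpha)/2}D^{-\zeta}$ to the inner product. The other points contribute at most

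$$Cd^\alpha\int_{-3}^3D_u^{-\zeta}D_v^{-\zeta}dx\le Cd^\alpha D^{-\zeta},$$

because $\max(D_u,D_v)\ge D/2$. The pairs $(u,v)$ with $D\le s$ have area $O(s)$. Since $\alpha\le1$ and $\operatorname{cor}\le1$, (3.6) follows.

Kolmogorov and Rozanov (1960) show that square integrable functions of two jointly Gaussian families are no more correlated than the most correlated pair of linear combinations. Hence (3.6) also controls nonlinear functions of the increments.

The third step proves (3.4) when $\alpha_0>0$. Let $W_0$ and $W_1$ be the independent parts of $W$ with increments in $U$ and $U^c$. Put

$$I_\pm=\int_1^2e^{\pm\lambda M_u}du,\qquad\Lambda_\pm=\log E(I_\pm\mid W_0),$$

so that $T(M)=(\log I_+-\log I_-)/(2\lambda)$. The integrands lie in $[e^{-\lambda\delta},e^{\lambda\delta}]$. By (3.6), $\operatorname{Var}(I_\pm\mid W_0)\le Ce^{2\lambda\delta}\delta^\alpha$. Therefore

$$E(\log I_\pm-\Lambda_\pm)^2\le Ce^{4\lambda\delta}\delta^\alpha=C\delta^{\alpha-\alpha_0}.\tag{3.9}$$

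To control $\Lambda_\pm$, add a drift $\phi\in L^2(U)$ to $dW_0$. By (3.5) and the Riesz representation theorem, there is a $\phi_u\in L^2(U^c)$ with

$$\|\phi_u\|_2\le C\delta^{(\alpha-\alpha_0)/2}\|\phi\|_2,\qquad\langle g_{u,\mu},\phi_u\rangle=\langle g_{u,\mu},\phi\rangle\ \text{ for all }\mu.$$

Adding $\phi_u$ to $dW_1$ thus has exactly the same effect on $M_u$ as adding $\phi$ to $dW_0$.

Let $G$ be any function of $W_1$ with values in $[e^{-\lambda\delta},e^{\lambda\delta}]$. By the Cameron–Martin formula, the derivative of $\log EG$ along a unit drift is $E(G\xi)/EG$, where $\xi$ is standard normal. Jensen's inequality gives, for every real $s$,

$$s\,\frac{E(G\xi)}{EG}\le\log\frac{E(Ge^{s\xi})}{EG}\le2\lambda\delta+\frac{s^2}2.$$

The derivative is therefore at most $2\sqrt{\lambda\delta}$ in absolute value. Apply this for each $u$ and integrate over $u$. It follows that the drift $\phi$ changes $\Lambda_\pm$ by at most $b\|\phi\|_2$, where

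$$b=C\delta^{(\alpha-\alpha_0)/2}\sqrt{\lambda\delta}.$$

Gaussian concentration for such Lipschitz functionals (see Bogachev (1998)) gives $Ee^{s(\Lambda_\pm-E\Lambda_\pm)}\le e^{s^2b^2/2}$. Thus

$$\operatorname{Var}\Lambda_\pm\le b^2,\qquad0\le\log EI_\pm-E\Lambda_\pm\le b^2/2.$$

If $\alpha_0<\alpha$, then $b\to0$. Since $EI_+=EI_-$, it follows that $|E\Lambda_+-E\Lambda_-|\le b$. If $\alpha_0=\alpha$, every $k_u$ is symmetric, and reflecting the noise gives $E\Lambda_+=E\Lambda_-$. In both cases, (3.9) and (3.2) yield

$$T(M)=O_P(b/\lambda)=O_P\big(\delta^{1+(\alpha-\alpha_0)/2}/\sqrt{\log n}\big)=O_P(\rho).$$

The last step treats $\alpha_0=0$. By (3.5), inequality (3.6) now also holds for cosines in $L^2(\mathbb R)$. Put $d_j=\min(j\sigma^{2/(2+\alpha)},\delta)$, and let $M_u^j$ maximize $\sigma Y_u(t)-\kappa t^2/2$ over $[-d_j,d_j]$.

For $j\ge2$, the event $M_u^j\ne M_u^{j-1}$ requires $d_{j-1}<\delta$ and

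$$\sigma\sup_{|t|\le d_j}[Y_u(t)-Y_u(0)]\ge\kappa d_{j-1}^2/2.$$

By (2.2), Dudley's bound and Gaussian concentration, this has probability at most $Ce^{-cj^2}$. So $M_u^j-M_u^{j-1}$ has $L^2$ norm at most $Cd_je^{-cj^2}$, and its mean is zero by symmetry. Applying (3.6) to each difference gives

$$\Big\|\int_1^2M_u\,du\Big\|_2\le C\sum_{j\ge1}d_j^{1+\alpha/2}e^{-cj^2}\le C\sigma.$$

Since $\sigma=\rho$ in this case, (3.4) is proved. ∎

## 4. Concluding Remarks

Theorems 2.1 and 3.1 show that, for a kernel of order $p$, (2.4) is the exact minimax rate among aggregates. The table gives three examples with $p=2$. Each kernel is supported on $[-1,1]$ and normalized to have integral one.

| Kernel | $\alpha_0$ | $\alpha_1$ | Rate (1.1) | Best aggregate |
|---|---|---|---|---|
| $1-\lvert x\rvert^{1/4}$ | $1/2$ | $0$ | $n^{-4/15}$ | $n^{-4/15}$ |
| $(1-x^2)^{1/4}$ | $0$ | $1/2$ | $n^{-4/15}$ | $n^{-2/7}$ |
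| $2-\lvert x\rvert^{1/4}$ | $1/2$ | $1$ | $n^{-1/4}$ | $n^{-10/37}(\log n)^{-2/37}$ |

The first two kernels have the same limit process in Eddy's theorem, up to constants. Yet the first rate cannot be improved by any aggregate, while the second can be improved to the unrestricted minimax rate.

The third kernel is the first with two jumps added. Since $1/4<4/15<10/37$, the jumps make a single estimate worse and the best aggregate better. They scatter the estimates over a longer interval, across which the noise from the cusp partly cancels. Mixtures of $(1-|x|^b)_+$ and $(1-x^2)_+^{b'}$ realize every value of $\alpha^*$ in $[0,\alpha)$.

The lower bound uses (2.3) and the restriction $h\ge n^{-\gamma}$. It does not cover negative weights, nonmonotone rules for selecting a bandwidth, or procedures which return to the data. The estimator (3.1) uses $p$ and $A$, and no adaptivity is claimed.
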